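# Random Matrices on Which Transformed $L_1$ Minimization Beats $L_1$: Null Space Properties and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xin asked for random matrices that satisfy the generalized null space property (gNSP) of the transformed $\ell_1$ penalty (TL1) but not the null space property (NSP) of $\ell_1$. Their Gaussian and cosine ensembles almost surely give no example. We prove that $M\times N$ Bernoulli matrices do, with probability tending to one, throughout an explicit window of values of $(\log N)/M$. The result holds at sparsity $s=2$, at $s=3$, and for $r_0\le s\le\frac1{10}\log_2M$, where $r_0$ is an absolute constant. Both ends of the window are sharp. At $s=2$, uniform noiseless recovery by the global TL1 minimizer takes about $4.08\log N$ measurements, against $8.46\log N$ for $\ell_1$. At $s=3$ the constants are $10.43$ and $14.32$. For large $s$ the window has width $2^{-(e+o(1))s}$. If each entry is instead an average of a fixed number $q\ge r_0$ of random signs, there is a window at every sparsity $1\le s\le\frac1{10q}\log_2M$. The thresholds do not depend on the TL1 parameter, and they also apply to the PiE and MCP penalties.

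**Keywords:** transformed $\ell_1$ penalty, null space property, Bernoulli matrices, sharp thresholds, compressed sensing.

## 1. Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries is to be found from $y=Ax$, where $A$ is an $M\times N$ matrix and $M<N$. A standard approach is to solve
$$\min_z\ P(z)=\sum_j\rho(|z_j|)\quad\text{s.t.}\quad Az=y. \tag{1.1}$$
The choice $\rho(t)=t$ is basis pursuit. Zhang and Xin [15] studied the TL1 penalty
$$\rho_a(t)=\frac{(a+1)t}{a+t},\qquad a>0 .$$

For these penalties, every $s$-sparse vector is the unique solution of its problem (1.1) exactly when
$$P(v_T)<P(v_{T^c})\quad\text{for all } v\in\ker A\setminus\{0\},\ |T|\le s; \tag{1.2}$$
see [7, 14]. This is the gNSP of order $s$. For $\ell_1$ it is called the NSP.

The NSP implies the gNSP of TL1, and small examples in [15] show that the converse fails. The restricted isometry theorem of [15], however, asks more of $A$ than its $\ell_1$ counterpart. The recent bound of Li, Chen, Ge and Yang [11] approaches the sharp $\ell_1$ constant as $a\to\infty$. In the remark following their exact recovery theorem, Zhang and Xin posed the following problem.

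*Are there random matrices with the gNSP of TL1 but without the NSP?*

Earlier work leaves little room for an example. Chen and Gu [2] showed that penalties of this kind have the same null space constant as $\ell_1$. Liu, Jin and Gu [12] showed that the boundary of the exact recovery set has measure zero. An example must have null space constant *exactly* one, the borderline case examined by Tran and Webster [14]. So the problem asks for an ensemble in which a maximum over the whole kernel hits one prescribed value.

We show that **independent random signs do this, and we locate the sharp thresholds**, for $s=2,3$ and for all large $s\le\frac1{10}\log_2M$. As $N$ grows, the null space constant reaches one and stays there over a range of values of $(\log N)/M$. Centered binomial entries give the same behavior at every fixed sparsity.

The closest probabilistic results concern random polytopes. Dyer, Füredi and McDiarmid [5] identified the entropy condition for a point to lie in the convex hull of random sign vectors, and we use their idea in Appendix B. Kaibel [9] found thresholds for a typical tuple of vertices to span a face. Babecki, Elling and Ferber [1] found the threshold for *every* pair to span an edge. Their constant is the lower end of our window at $s=2$, and their non-edges are violations of the NSP. The problem above requires a second threshold, at which (1.2) fails for TL1, and a proof that the two differ.

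Section 2 reduces the problem to the null space constant. Section 3 states the threshold theorem, and Section 4 compares the resulting numbers of measurements. Section 5 concludes. The longer proofs are in the appendices.

## 2. TL1 and its null space property

From now on, the penalty in the gNSP satisfies the following condition.

**Condition 1.** The function $\rho$ is nondecreasing and concave on $[0,\infty)$, with $\rho(0)=0$ and $0<\rho'(0+)<\infty$, and $\rho(t)/t$ is strictly decreasing.

This covers TL1 for every $a$, as well as the PiE and MCP penalties compared in [15]. Define the null space constant
$$\gamma_s(A)=\max_{v\in\ker A\setminus\{0\}}\ \max_{|T|\le s}\ \frac{\|v_T\|_1}{\|v_{T^c}\|_1}\in[0,\infty].$$
The NSP of order $s$ says that $\gamma_s<1$. Call a vector *flat* if it has exactly $2s$ nonzero entries, all of the same modulus.

The next two lemmas are variants of results in [2, 7, 12, 14]. We prove the forms we need.

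**Lemma 2.1.** *The gNSP of order $s$ holds if and only if $\gamma_s\le1$ and $\ker A$ contains no flat vector. In that case the NSP of order $s-1$ holds.*

*Proof.* Apply (1.2) to $tv$, divide by $t$, and let $t\downarrow0$. This gives $\gamma_s\le1$. A flat kernel vector violates (1.2).

Conversely, let $v\in\ker A\setminus\{0\}$. It suffices to let $T$ index the $s$ largest moduli. Since $\gamma_s\le1$, we have $v_{T^c}\ne0$, so $t=\min_{j\in T}|v_j|>0$. Then
$$P(v_T)\le\frac{\rho(t)}t\|v_T\|_1\le\frac{\rho(t)}t\|v_{T^c}\|_1\le P(v_{T^c}).$$
Equality throughout forces $v$ to be flat. Moving an entry of modulus $t$ from $T$ to $T^c$ makes the $\ell_1$ inequality strict, which proves the last claim. ∎

**Remark 2.1.** The gNSP is therefore the same for TL1, PiE and MCP, whatever their parameters. In particular, it is not more restrictive for PiE, as was suggested in [15, Section 5]. The gain over $\ell_1$ is at most one unit of sparsity.

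**Lemma 2.2.** *Suppose the rows of $A$ are independent, and each row is orthogonal to any fixed nonzero vector with probability zero. Then $\gamma_s\neq1$ almost surely. Hence the gNSP and the NSP are almost surely equivalent.*

*Proof.* Suppose $\gamma_s=1$. For some $T$, the convex function $\|v_T\|_1$ has maximum $1/2$ on the polytope $\{v\in\ker A:\|v\|_1\le1\}$. The maximum is attained at a vertex $v$, whose support $S$ has at most $M+1$ elements. The identity $\|v_T\|_1=\|v_{T^c}\|_1$ says that $v_S\perp\sigma$ for some $\sigma\in\{\pm1\}^S$.

Now fix $S$ and $\sigma$. The space $\sigma^\perp\subset\mathbb R^S$ has dimension at most $M$. Almost surely, each successive row equation lowers its dimension by one until it is zero. There are finitely many pairs $(S,\sigma)$. ∎

The lemma applies to the correlated Gaussian matrices of [15]. It also applies to the over-sampled cosine matrices used there, since $\sum_jv_j\cos(2\pi\omega(j-1)/F)$ is a nonzero analytic function of $\omega$ when $v\ne0$.

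## 3. Exact recovery for Bernoulli and binomial matrices

Let the entries of $A$ be independent, each the average of $q\ge1$ independent uniform signs. The Bernoulli ensemble is $q=1$. Put
$$r=qs,\qquad \kappa=\frac{\log N}{qM},\qquad \eta=M^{-1/3}.$$

### 3.1. The thresholds

For $|t|\le1$ let
$$I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$
For a law $\nu$ on a discrete cube, $D(\nu)$ denotes its relative entropy with respect to the uniform law.

Let $r\ge2$, let $\varepsilon$ be uniform on $\Omega^-=\{\pm1\}^r$, and let $\bar\varepsilon$ be the average of its coordinates. Let $\Omega^+$ be $\Omega^-$ with the two constant vectors removed. Define
$$G^\pm(\beta)=\mathbb E\big[e^{-\beta I(\bar\varepsilon)};\ \varepsilon\in\Omega^\pm\big],\qquad \kappa_r^\pm=\sup_{\beta\ge0}\frac{-\log G^\pm(\beta)}{r+\beta}, \tag{3.1}$$
$$\kappa_r^0=-\frac1{2r}\log\Big(4^{-r}\binom{2r}r\Big),\qquad \kappa_r^*=\min(\kappa_r^+,\kappa_r^0). \tag{3.2}$$

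**Lemma 3.1.** *Each supremum in (3.1) is attained at some $\beta_r^\pm$, and $\kappa_r^-<\kappa_r^+$. There are exchangeable laws $\nu^\pm$ supported on $\Omega^\pm$ with*
$$D(\nu^\pm)=r\kappa_r^\pm,\qquad \mathbb E_{\nu^\pm}I(\bar\varepsilon)\le\kappa_r^\pm. \tag{3.3}$$
*As $r\to\infty$,*
$$\beta_r^\pm/r\to e-1,\qquad r\kappa_r^\pm\to\frac1{2e},\qquad \kappa_r^+-\kappa_r^-=2^{-(e+o(1))r}. \tag{3.4}$$

*Proof.* Fix a sign and put $\Phi=-\log G$, a nondecreasing concave function. Let $I_0$ be the least value of $I(\bar\varepsilon)$ and $p_0$ its probability. As $\beta\to\infty$,
$$\Phi(\beta)=\beta I_0-\log p_0+o(1).$$
For even $r$ we have $I_0=0$ and $p_0<1$. For odd $r$ we have $rI_0\le3I(1/3)<\log(4/3)\le-\log p_0$. In both cases $\Phi/(r+\beta)$ tends to $I_0$ from above, so the supremum is attained. Since $G^+<G^-$, it follows that $\kappa_r^-<\kappa_r^+$.

The derivative of $\Phi/(r+\beta)$ has the sign of the nonincreasing function
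$$\psi(\beta)=(r+\beta)\Phi'(\beta)-\Phi(\beta).$$
At a maximizer, therefore, $\Phi'\le\kappa_r^\pm$, with equality if $\beta>0$. Let $\nu^\pm$ be proportional to $e^{-\beta I(\bar\varepsilon)}$ on $\Omega^\pm$. Then $\mathbb E_{\nu^\pm}I(\bar\varepsilon)=\Phi'$ and $D(\nu^\pm)=\Phi-\beta\Phi'$, which gives (3.3).

By the central limit theorem, $\Phi(br)\to\frac12\log(1+b)$ for each $b\ge0$. The unimodal functions $\Phi(br)/(1+b)$ thus converge to a function whose unique maximizer is $b=e-1$. This gives the first two limits in (3.4). It also shows that $G^+$ tends to $e^{-1/2}$ at both maximizers. Finally,
$$\log G^-(\beta)-\log G^+(\beta)=\log\big(1+2^{1-r-\beta}/G^+(\beta)\big).$$
After division by $r+\beta$, this bounds $\kappa_r^+-\kappa_r^-$ from below at $\beta_r^-$ and from above at $\beta_r^+$. ∎

**The case $r=2$.** Here $G^-=(1+2^{-\beta})/2$. For this function $\psi(2)\approx0.085$ and $\psi(2.5)\approx-0.062$, so $2<\beta_2^-<2.5$. Also $G^+=1/2$, so $\beta_2^+=0$.

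**The case $r=3$.** Here $G^-=(3e^{-\beta I(1/3)}+2^{-\beta})/4$, with $I(1/3)\approx0.056633$. Now $\psi(4.2)\approx0.008$ and $\psi(4.4)\approx-0.004$, so $4.2<\beta_3^-<4.4$. Also $G^+=\frac34e^{-\beta I(1/3)}$, so $\beta_3^+=0$.

The resulting values are as follows.

| $r$ | $\kappa_r^-$ | $\kappa_r^+$ | $\kappa_r^0$ |
|---|---|---|---|
| 2 | $\approx0.1182$ | $\frac12\log2\approx0.3466$ | $\frac14\log\frac83\approx0.2452$ |
| 3 | $\approx0.0698$ | $\frac13\log\frac43\approx0.0959$ | $\frac16\log\frac{16}5\approx0.1939$ |

Since $r\kappa_r^0\to\infty$, we have $\kappa_r^*=\kappa_r^+$ for all large $r$.

### 3.2. The recovery theorem

**Theorem 3.1 (Sharp thresholds).** *There is an absolute constant $r_0$ with the following property. Let $M\to\infty$, and let $q$, $s$ and $N>M$ depend on $M$ so that*
$$r=qs\in\{2,3\}\qquad\text{or}\qquad r_0\le r\le\tfrac1{10}\log_2M .$$
*Then each of the following holds with probability tending to one.*

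1. *If $\kappa\le\kappa_r^--\eta$, then $\gamma_s<1$. If $\kappa\ge\kappa_r^-+\eta$, then $\gamma_s\ge1$.*
2. *If $\kappa\le\kappa_r^+-\eta$, then $\gamma_s\le1$. If $\kappa\ge\kappa_r^++\eta$, then $\gamma_s>1$.*
3. *If $\kappa\le\kappa_r^*-\eta$, the gNSP of order $s$ holds for all penalties satisfying Condition 1. If $\kappa\ge\kappa_r^*+\eta$, it fails for all of them.*

The first half of each item is proved in Appendix A, and the second half in Appendix B.

**Corollary 3.1 (gNSP without NSP).** *Under the same assumptions, the window*
$$\kappa_r^-+\eta\le\frac{\log N}{qM}\le\kappa_r^*-\eta \tag{3.5}$$
*contains integers $N>M$ for all large $M$. In this window, with probability tending to one, $A$ has the gNSP of order $s$ for TL1 with every $a>0$, and it fails the NSP of order $s$. This applies in particular to:*

- *Bernoulli matrices, with $s=2$, $s=3$, or $r_0\le s\le\frac1{10}\log_2M$;*
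- *any fixed $q\ge r_0$, with every $1\le s\le\frac1{10q}\log_2M$.*

*Proof.* For $r=2,3$, use the table. Take $r_0$ large enough that (3.4) gives
$$\kappa_r^*-\kappa_r^-\ge2^{-3r}\ge M^{-0.3}$$
in the remaining range. Since $\eta=o(M^{-0.3})$, the interval allowed for $\log N$ has length at least $M^{0.7}/2$ for large $M$. Now apply items 1 and 3. ∎

**Remark 3.1.** The reason for the window is the following. Suppose a row of $A$ agrees on $T$ with a sign vector $\sigma$. All entries of $A$ have modulus at most one, so this row alone forces $\|v_T\|_1\le\|v_{T^c}\|_1$ for every kernel vector with signs $\sigma$ on $T$. The tuples that break the NSP in Appendix B have row statistics close to $\nu^-$, and so they contain many such rows. To push $\gamma_s$ above one, a tuple must contain none. Such tuples are rarer, and they appear only at $\kappa_r^+$.

The definition (3.1) involves equal coefficients only. The next inequality, proved in Appendix C, handles arbitrary kernel vectors. For $0<W\le1$ put
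$$f_W(t)=e^{-\beta W I(t/W)}\,\mathbf 1_{\{|t|\le W\}},$$
and let $f_0=\mathbf 1_{\{0\}}$.

**Lemma 3.2 (Equal coefficients are extremal).** *Take either $r\in\{2,3\}$ with the sign $-$, or $r\ge r_0$ with either sign. Let $\beta=\beta_r^\pm$. Let $\lambda_1,\dots,\lambda_r\ge0$ sum to one. Let $w_1,\dots,w_m$, with $m\ge0$, satisfy*
$$1/\beta<w_j\le\min_i\lambda_i,\qquad W=1-\sum_jw_j\ge0.$$
*If $\varepsilon'$ is uniform on $\{\pm1\}^m$ and independent of $\varepsilon$, then*
$$\mathbb E\big[f_W(\lambda\cdot\varepsilon+w\cdot\varepsilon');\ \varepsilon\in\Omega^\pm\big]\le G^\pm(\beta).$$

## 4. Comparison of TL1 and $\ell_1$

For Bernoulli matrices and fixed $s$, Theorem 3.1 gives the following critical values of $M/\log N$ for recovering all $s$-sparse vectors.

| Sparsity | $\ell_1$ | TL1, PiE, MCP | Relative saving |
|---|---|---|---|
| $2$ | $8.46$ | $4.08$ | $52\%$ |
| $3$ | $14.32$ | $10.43$ | $27\%$ |
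| large $s$ | $(2e+o(1))s$ | $(2e+o(1))s$ | $2^{-(e+o(1))s}$ |

The constant $2e$ agrees with the one found by Donoho and Tanner [4] for Gaussian matrices. The TL1 column is also a lower bound: no choice of $a$ lowers it, even a choice that depends on the matrix.

**Remark 4.1.** Inside the window, basis pursuit fails through non-uniqueness. Every $s$-sparse vector is an $\ell_1$ minimizer, but some are not the only one. An arbitrarily small rescaling of the columns can make $\gamma_s>1$ and destroy the gNSP. By Lemma 2.1, every example for the problem of Zhang and Xin has both features.

## 5. Concluding Remarks

In the ranges of Theorem 3.1, the gNSP of TL1 has a sharp threshold strictly beyond that of the NSP. Between the two thresholds, TL1 gains the one unit of sparsity that Lemma 2.1 allows. These statements concern global minimizers and exact data. They do not say that the difference of convex algorithm of [15] finds the minimizer.

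Our proof gives no numerical value for $r_0$. For Bernoulli matrices it leaves $4\le s<r_0$ open. We also do not know whether a window persists when $s$ is much larger than $\log M$.

## Appendix A. Proof of Recovery below the Thresholds (Theorem 3.1)

Column $j$ of $A$ is generated by an array $X_j\in\{\pm1\}^{M\times q}$, with $A_{ij}$ the average of row $i$ of $X_j$. For a set $U$ of columns, let $\pi_U$ be the empirical law of the $M$ rows of $(X_j)_{j\in U}$. It is a law on $\{\pm1\}^{q|U|}$.

We use the method of types [3, Chapter 11]. For $n$ independent uniform samples from an alphabet of size $K$, there are at most $(n+1)^K$ possible empirical laws. Each such law $\pi$ has probability between $(n+1)^{-K}e^{-nD(\pi)}$ and $e^{-nD(\pi)}$.

Group the row indices into *cells* according to their sign pattern on $U$. For $j\notin U$, let $\mu_j(i)$ be the average of column $j$ over the cell containing $i$. Put
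$$d_j(U)=\frac qM\sum_{i=1}^MI(\mu_j(i)),\qquad \kappa'=\kappa+\eta/2 .$$

**Lemma A.1.** *With probability tending to one, for all disjoint column sets $U,J$ with $1\le|U|\le3s$,*
$$D(\pi_U)+\sum_{j\in J}d_j(U)\le q\kappa'(|U|+|J|). \tag{A.1}$$

*Proof.* Put $\Gamma=(qM+1)^{8^r}$, so that $\log\Gamma=O(M^{0.3}\log M)$. The type bounds give $\mathbb Ee^{MD(\pi_U)}\le\Gamma$.

Condition on $(X_j)_{j\in U}$. On a cell of size $n$, $\mu_j$ is an average of $nq$ independent signs. It takes $nq+1$ values, so $\mathbb Ee^{nqI(\mu_j)}\le nq+1$. There are at most $8^r$ cells. Hence the variables $e^{Md_j(U)}$ are conditionally independent, with means at most $\Gamma$.

There are at most $(2N)^k$ pairs $(U,J)$ with $|U|+|J|=k$. By Markov's inequality, the probability that some pair violates (A.1) is at most
$$\sum_{k\ge1}\big(2\Gamma e^{-qM\eta/2}\big)^k\to0 .\qquad∎$$

Assume (A.1) from now on. It is unchanged when some arrays $X_j$ are replaced by $-X_j$.

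**Items 1 and 2.** We show that $\gamma_s\ge1$ implies $\kappa'\ge\kappa_r^-$, and that $\gamma_s>1$ implies $\kappa'\ge\kappa_r^+$. We use the sign $-$ in the first case and $+$ in the second.

Choose $v\in\ker A$, with $T$ indexing its $s$ largest moduli, so that
$$\|v_{T^c}\|_1\le\|v_T\|_1=1,$$
with strict inequality in the second case. Change column signs so that $v\ge0$ on $T$. In the second case $|\sum_{j\in T}v_jA_{ij}|<1$ for every $i$. So in each case $\pi_T$ is supported on $\Omega^\pm$.

For $r\in\{2,3\}$ and the sign $+$, this already gives
$$r\kappa'\ge D(\pi_T)\ge-\log G^+(0)=r\kappa_r^+ .$$
For $q=1$, this step is the classical counting bound for independent families of sets [10].

In all other cases Lemma 3.2 applies, and $\beta=\beta_r^\pm$ lies in $(0,2r]$. Define
$$B=\{j\notin T:|v_j|>q/\beta\},\qquad U=T\cup B,\qquad W=1-\sum_{j\in B}|v_j| .$$
Then
$$q|U|+\beta W\le r+\beta,\qquad |U|\le3s,\qquad \sum_{j\notin U}|v_j|\le W. \tag{A.2}$$
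Change further signs so that $v\ge0$ on $B$ and $v\le0$ outside $U$.

Let $R(i)=\sum_{j\in U}v_jA_{ij}$, which is constant on cells. Averaging the equation $Av=0$ over each cell gives
$$R(i)=\sum_{j\notin U}|v_j|\,\mu_j(i).$$
Hence $|R(i)|\le W$. Since $I$ is convex and $I(0)=0$,
$$-\log f_W(R(i))\le\beta\sum_{j\notin U}|v_j|\,I(\mu_j(i)).$$

For $j\notin U$ put $\theta_j=\beta|v_j|/q\in[0,1]$, and let $J=\{j\notin U:d_j(U)>q\kappa'\}$. By (A.1) and (A.2),
$$\begin{aligned}
D(\pi_U)-\frac1M\sum_i\log f_W(R(i))
&\le D(\pi_U)+\sum_{j\notin U}\theta_jd_j(U)\\
&\le D(\pi_U)+\sum_{j\in J}\big(d_j(U)-q\kappa'\big)+\beta W\kappa'\\
&\le(q|U|+\beta W)\kappa'\ \le\ (r+\beta)\kappa' .
\end{aligned}\tag{A.3}$$

As a function of the row pattern, $R=\lambda\cdot\varepsilon+w\cdot\varepsilon'$. Here $\lambda$ lists the numbers $v_j/q$ for $j\in T$, each $q$ times, and $w$ does the same for $B$. These coefficients satisfy the hypotheses of Lemma 3.2. By Jensen's inequality and that lemma, the left side of (A.3) is at least
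$$-\log\mathbb E\big[f_W(\lambda\cdot\varepsilon+w\cdot\varepsilon');\ \varepsilon\in\Omega^\pm\big]\ \ge\ -\log G^\pm(\beta)=(r+\beta)\kappa_r^\pm .$$
Thus $\kappa'\ge\kappa_r^\pm$, as claimed.

**Item 3.** The expected number of flat kernel vectors with nonzero entries $\pm1$ is at most
$$(2N)^{2s}\Big(4^{-r}\binom{2r}r\Big)^M=4^se^{2rM(\kappa-\kappa_r^0)} .$$
This tends to zero when $\kappa\le\kappa_r^0-\eta$. Item 2 and Lemma 2.1 finish the proof. ∎

## Appendix B. Proof of Failure above the Thresholds (Theorem 3.1)

We find $s$ columns with row statistics close to $\nu^\pm$. We then represent their average by other columns.

**Lemma B.1.** *Let $p=qk\le\frac1{10}\log_2M$. Let $\nu$ be an exchangeable law on $\{\pm1\}^p$ with $D(\nu)\le p(\kappa-\eta)$. With probability tending to one, some $k$ of the first $\lfloor N/2\rfloor$ columns have an empirical law $\pi$ such that*
$$\operatorname{supp}\pi\subset\operatorname{supp}\nu,\qquad \|\pi-\nu\|_1\le2^p/M .$$

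*Proof.* Round $\nu$ to a law $\pi$ with these two properties whose masses are multiples of $1/M$. Among the first $\lfloor N/2\rfloor$ columns, take $k$ disjoint groups of $n=\lfloor N/(2k)\rfloor$ columns. Let $Z$ count the tuples, one column from each group, whose empirical law is $\pi$.

For nonempty $V\subset\{1,\dots,k\}$, let $p_V$ be the probability that $|V|$ columns have the corresponding marginal of $\pi$ as their empirical law. We estimate $p_V$ using two facts from [3, Chapter 17].

- By Han's inequality, the entropy per coordinate of a marginal of an exchangeable law is at least that of the full law. The corresponding marginal of $\nu$ therefore has relative entropy at most $q|V|(\kappa-\eta)$.
- Two laws on $K$ letters at $\ell_1$ distance $\delta\le1/2$ have entropies within $\delta\log(K/\delta)$ of each other. Rounding therefore costs $O(M^{-0.9}\log M)$.

The lower type bound now gives $n^{|V|}p_V\ge e^{M\eta/2}$ for large $M$.

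Let $p_*=p_{\{1,\dots,k\}}$. By symmetry under row permutations, two tuples that share exactly the positions in $V$ are both counted with probability $p_*^2/p_V$. Hence
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{V\ne\emptyset}\frac1{n^{|V|}p_V}\le2^ke^{-M\eta/2}\to0 .\qquad∎$$

The next lemma is a quantitative form of the entropy criterion of [5].

**Lemma B.2.** *Let $b\in[-1,1]^M$, where each $b_i$ equals $\pm1$ or satisfies $|b_i|\le1-1/r$. Suppose $\frac1M\sum_iI(b_i)\le\kappa-\eta/2$. Then $b$ lies in the convex hull of the last $\lceil N/2\rceil$ columns with probability tending to one, uniformly in $b$.*

*Proof.* Let $Q$ be the law of an array $X\in\{\pm1\}^{M\times q}$ with independent entries, those in row $i$ having mean $b_i$. Its log-density with respect to the uniform law is
$$\Lambda=\sum_{i,l}\log(1+b_iX_{il}).$$
Under $Q$, the mean of $\Lambda$ is $q\sum_iI(b_i)$, and its variance is at most $qM\log^2(2r)$. For large $M$, Chebyshev's inequality gives
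$$Q\big(\Lambda>\log N-qM\eta/4\big)\le\frac1{32r}. \tag{B.1}$$

For $u\in\mathbb R^M$ put $\xi_u=\sum_{i,l}u_i(X_{il}-b_i)$. Under $Q$,
$$\mathbb E(X_{il}-b_i)^4\le4(1-b_i^2)\le4r(1-b_i^2)^2,$$
so $\mathbb E\xi_u^4\le4r(\mathbb E\xi_u^2)^2$. By Hölder's inequality, a nonzero centered variable $\xi$ is positive with probability at least $(\mathbb E\xi^2)^2/(4\mathbb E\xi^4)$. Thus $Q(\xi_u\ge0)\ge1/(16r)$. Together with (B.1), this shows that under the uniform law
$$\mathbb P(\xi_u\ge0)\ge\frac{e^{qM\eta/4}}{32rN}.$$

If $b$ is outside the convex hull, then for some $u$ all of the last $\lceil N/2\rceil$ arrays miss the set $\{\xi_u\ge0\}$. Half-spaces in $\mathbb R^d$ have VC dimension $d+1$, so by Sauer's lemma [13] they cut out at most $2^{(d+1)^2}$ subsets of $\{\pm1\}^d$. The failure probability is therefore at most
$$2^{(qM+1)^2}\exp\big(-e^{qM\eta/4}/(64r)\big)\to0 .\qquad∎$$

**Items 1 and 2.** Suppose $\kappa\ge\kappa_r^\pm+\eta$. Apply Lemma B.1 with $k=s$ and $\nu=\nu^\pm$. Choose the resulting set $T$ using only the first half of the arrays, and let $b$ be the average of its columns. Each $b_i$ equals $\pm1$ or has modulus at most $1-2/r$. By (3.3),
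$$\frac1M\sum_iI(b_i)\le\kappa-\eta+2^r/M .$$

For the sign $-$, Lemma B.2 writes $b$ as a convex combination of other columns. This gives a kernel vector with $\|v_T\|_1=\|v_{T^c}\|_1=1$, so $\gamma_s\ge1$.

For the sign $+$, we have $|b_i|\le1-2/r$ for every $i$. The vector $(1+1/M)b$ has entries of modulus at most $1-1/r$, and on that range $|I'|\le\log(2r)$. So this vector also satisfies the hypotheses of Lemma B.2. The resulting kernel vector has $\|v_T\|_1=1+1/M$ and $\|v_{T^c}\|_1=1$, so $\gamma_s>1$.

**Item 3.** For $r\neq2$ we have $\kappa_r^*=\kappa_r^+$, and item 2 and Lemma 2.1 apply. For $r=2$, use Lemma B.1 with $k=2s$ and with $\nu$ uniform on the six zero-sum vectors in $\{\pm1\}^4$. Here $D(\nu)=\log(8/3)=4\kappa_2^*$. We obtain $2s$ columns that sum to zero, and hence a flat kernel vector. ∎

## Appendix C. Proof of the Extremal Inequality (Lemma 3.2)

Order $\lambda_1\ge\dots\ge\lambda_r$. Write $R=\lambda\cdot\varepsilon+w\cdot\varepsilon'$ and $f=f_1$. Convexity of $I$ gives $f_W\le f$.

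If $W<\lambda_1$, then once the other signs are fixed, at most one value of $\varepsilon_1$ gives $|R|\le W$. Hence
$$W<\lambda_1\quad\Longrightarrow\quad \mathbb Ef_W(R)\le\tfrac12. \tag{C.1}$$

### C.1. Large $r$

Recall that $\beta/r\to e-1$.

**Step 1: a smooth majorant.** Define $\tilde I$ on $\mathbb R$ by $\tilde I(0)=\tilde I'(0)=0$ and
$$\tilde I''(t)=\frac1{1-\min(|t|,1-1/r)^2}\in[1,r].$$
Put $\varphi(u)=\exp(-\beta\tilde I(u/\sqrt\beta))$. Then $\varphi(u)\le e^{-u^2/2}$. Also $f(t)\le\varphi(\sqrt\beta\,t)$ for all $t$, with equality for $|t|\le1-1/r$.

As $r\to\infty$, the functions $\varphi$ and $\varphi''$ converge locally uniformly to $e^{-u^2/2}$ and its second derivative. For $|u|\le\sqrt\beta/2$ we have $|\varphi''|\le2(1+u^2)e^{-u^2/2}$. For larger $|u|$ we have $|\varphi''|\le r^2(1+u^2)e^{-u^2/2}$, which is uniformly $o(1)$. Both convergences are therefore uniform on $\mathbb R$.

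We claim that for large $r$ the function
$$H(\lambda,x)=\mathbb E\varphi(\sqrt\beta\,\lambda\cdot\varepsilon+x)+\frac1r\min(1,x^2)$$
is maximized, over the simplex and $x\in\mathbb R$, at equal coefficients and $x=0$. Its value there tends to $e^{-1/2}$, while $H\to1/r$ as $|x|\to\infty$. So a maximizer exists.

Suppose that along a sequence $r\to\infty$ there are other maximizers $(\lambda,x)$. Put $c_i=\sqrt\beta\lambda_i$, in decreasing order, and $S=\sum_ic_i\varepsilon_i$. Then
$$\liminf\ \mathbb Ee^{-(S+x)^2/2}\ge e^{-1/2}>\tfrac12. \tag{C.2}$$

**Step 2: the maximizing sums are asymptotically Gaussian.** The numbers $c_1$ are bounded. Indeed, $|S+x|\ge c_1$ with probability at least $1/2$, so unbounded $c_1$ would contradict (C.2).

Let $k=\lfloor r^{1/4}\rfloor$. The Littlewood–Offord bound of Erdős [6] says that if $k$ coefficients are at least $\delta>0$, then $S$ lies in any interval of length $\delta$ with probability at most $k^{-1/2}$. So (C.2) forces $c_k\to0$.

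We have $\sum_{i\le k}\lambda_i\le kc_1/\sqrt\beta\to0$. The Cauchy–Schwarz inequality then gives
$$\tau:=\sum_{i>k}c_i^2\ge e-1-o(1).$$
By the Berry–Esseen theorem [8], the distribution function of $\sum_{i>k}c_i\varepsilon_i$ is uniformly within $O(c_k/\sqrt\tau)$ of that of $\mathcal N(0,\tau)$. Put $h=x+\sum_{i\le k}c_i\varepsilon_i$. Since $e^{-u^2/2}$ has bounded variation,
$$\mathbb Ee^{-(S+x)^2/2}=(1+\tau)^{-1/2}\,\mathbb Ee^{-h^2/(2+2\tau)}+o(1).$$
Comparison with (C.2) shows that $\tau\to e-1$ and that $h\to0$ in probability. Each of the events $|h|\ge|x|$ and $|h|\ge c_1$ has probability at least $1/2$. Hence $x\to0$, $c_1\to0$, and $S$ converges in law to $\mathcal N(0,e-1)$.

**Step 3: the coefficients are exactly equal.** Let $S'$ be either $S$ or $S-c_1\varepsilon_1-c_r\varepsilon_r$. The function $g(y)=\mathbb E\varphi(S'+y)$ is even. By Steps 1 and 2, $g''$ converges uniformly on $[-1,1]$ to the second derivative of $e^{-1/2}e^{-y^2/(2e)}$, which is strictly negative there. So there is an absolute constant $\alpha>0$ such that, for large $r$,
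$$g(y)\le g(0)-\alpha y^2\qquad(|y|\le1).$$

With $S'=S$, this forces $x=0$ once $r>1/\alpha$. With the other choice of $S'$,
$$H(\lambda,0)=\tfrac12g(c_1+c_r)+\tfrac12g(c_1-c_r).$$
If $c_1>c_r$, replacing both by their mean increases $H$. So all coefficients are equal, a contradiction. The claim follows.

**Step 4: return to $f$.** On $\Omega^+$ we have $|\bar\varepsilon|\le1-2/r$. The maximum of $H$ is therefore
$$G^+(\beta)+2^{1-r}\varphi(\sqrt\beta).$$

Suppose $m=0$. The two constant sign vectors give $\lambda\cdot\varepsilon=\pm1$ for every $\lambda$. Subtracting their contribution from $H(\lambda,0)$ gives $\mathbb E[f(R);\varepsilon\in\Omega^+]\le G^+(\beta)$. Adding $2^{1-r}f(1)$ to both sides gives $\mathbb Ef(R)\le G^-(\beta)$.

Suppose $m\ge1$. The shift $x=\sqrt\beta\,w\cdot\varepsilon'$ satisfies $x^2\ge\beta w_1^2>1/\beta$ with probability at least $1/2$. Conditioning on $\varepsilon'$ and using the claim, we get for large $r$
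$$\mathbb Ef_W(R)\le G^+(\beta)+2^{1-r}-\frac1{2r\beta}\le G^+(\beta)\le G^-(\beta).$$

### C.2. The case $r=2$

Here $2<\beta<2.5$, so $G^-(\beta)>0.588$.

**$m=0$.** We have $2\,\mathbb Ef(R)=f(1)+f(\lambda_1-\lambda_2)\le f(1)+1=2G^-(\beta)$.

**$m=1$.** Now $0.4<w_1\le\frac12$, so $\beta W\ge1$ and $w_1/W>2/3$. With $\delta=\lambda_1-\lambda_2$, the four equally likely values of $|R|$ are $1+w_1$, $W$, $w_1+\delta$ and $|w_1-\delta|$. Hence
$$\mathbb Ef_W(R)\le\tfrac14\big(0+\tfrac12+e^{-I(2/3)}+1\big)<0.573 .$$

**$m\ge2$.** Now $W<0.2$, and (C.1) applies.

### C.3. The case $r=3$

Here $4.2<\beta<4.4$. Put $c=f(1/3)>0.779$, so that $4G^-(\beta)=3c+2^{-\beta}$. The tangent to $f$ at $1/3$ is
$$L(t)=c\Big(1-\frac{\beta\log2}2\big(t-\tfrac13\big)\Big).$$

We first show that $f\le L$ on $(-\infty,0.8]$. The sign of $f''$ is that of $\beta(1-t^2)\operatorname{artanh}^2t-1$. This expression increases on $[0,0.8]$, because $t\operatorname{artanh}t<1$ there, and it is negative at $1/3$. So $f$ is concave and then convex on $[0,0.8]$, with $1/3$ in the concave part. On this interval it is enough to check the right endpoint, where
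$$f(0.8)<0.271c<0.288c<L(0.8).$$
For $t<0$ we have $f(t)\le f(0)\le L(0)\le L(t)$.

Put $x_i=1-2\lambda_i$, so that $x_1+x_2+x_3=1$.

**$m=0$.** We have $4\,\mathbb Ef(R)=2^{-\beta}+\sum_if(x_i)$. If every $x_i\le0.8$, the sum is at most $\sum_iL(x_i)=3c$. Otherwise it is at most $2+0.271c<3c$.

**$m=1$.** Now $2/3\le W<0.8$. By symmetry we may fix $\varepsilon'=1$. The eight values of $R$ are $1+w_1$, $-W$ and $w_1\pm x_i$, and we have $w_1+x_i\le W$. Since $\beta w_1>1$,
$$8\,\mathbb Ef_W(R)\le2^{-\beta W}+3+3L(\tfrac13+w_1)<3.15+2c<6c+2^{1-\beta}=8G^-(\beta).$$

**$m=2$.** Now $W<0.546$, and the five coefficients sum to $2-W$. By symmetry we may average over the sixteen sign patterns with at most two minus signs.

- The pattern with no minus sign has $R>W$ and contributes zero.
- A single minus sign, on a coefficient $u$, gives $R\le W$ only if $u\ge1-W>0.45$. At most one coefficient is that large. It is then $\lambda_1$, which is at most $1-w_1-w_2=W$. So $R\ge2-3W>1/3$, and these five patterns contribute at most $c$.
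- The ten patterns with two minus signs satisfy $R\le2-W-2(w_1+w_2)=W$. Their mean value of $R$ is $(2-W)/5>0.29$. They contribute at most $10L(0.29)<10.7c$.

Thus $\mathbb Ef_W(R)<11.7c/16<3c/4<G^-(\beta)$.

**$m\ge3$.** Now $W<1/3\le\lambda_1$, and (C.1) applies, since $G^-(\beta)>1/2$. ∎
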